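\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Hs}{\mathcal H^s}

\title{Optimal Uniform Approximation by Deep ReLU Networks of Minimal Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fully-connected ReLU networks on $[0,1]^d$ are universal approximators in the uniform norm precisely when their width is at least $d+1$. We determine how fast the error decays with the depth $N$ at this minimal width. For every $d\ge3$ and every $s>0$, the worst-case uniform error for functions of H\"older smoothness $s$ is of exact order $N^{-2s/d}$, which is the best order attainable at any fixed width. The bound previously known at width $d+1$ was $N^{-1/(d+1)}$, for Lipschitz and for $C^2$ functions. For $d=2$ we reach the optimal order up to a logarithmic factor, and for $d=1$ we prove that the corresponding statement is false. The construction keeps the data on three half-hyperplanes with a common boundary, computes by reversibly deforming one of them at a time, and sweeps the domain along paths that spend most of their length on coarse dyadic grid lines.
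\end{abstract}

\section{Introduction}

Approximation theory has found a sharp threshold for both the width and the depth of a ReLU network. Networks on $[0,1]^d$ are dense in the continuous functions if and only if their width is at least $d+1$ \cite{HS}. Networks of sufficiently large fixed width and depth $N$ approximate functions of smoothness $s$ with error of order $N^{-2s/d}$, and no better \cite{Y18,YZ,Siegel}.

The two thresholds are reached by very different constructions. At width $d+1$, each layer treats one small cap of a convex set, and the uniform error decays as $N^{-1/(d+1)}$ \cite{HS,VLL}. The optimal constructions decode stored digits, and use spare neurons to hold the input meanwhile. In $L^p$ one can free these neurons by rounding the input outside a small exceptional set, but the uniform norm allows no such set. It is therefore natural to ask whether minimal width must be paid for with a worse rate. We answer this question in every dimension, up to a logarithmic factor when $d=2$.

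\paragraph{Contributions.} All errors below are measured in the uniform norm.
\begin{itemize}
\item For $d\ge3$ and every $s>0$, networks of width $d+1$ and depth $N$ approximate the H\"older ball of smoothness $s$ with worst-case error
\begin{align}
\varepsilon\asymp N^{-2s/d}.
\end{align}
With one neuron less per layer the error does not tend to zero, and no larger fixed width improves its order.
\item For $d\ge3$, every continuous $f$ is approximated at width $d+1$ with error $O(\omega_f(N^{-2/d}))$, where $\omega_f$ is the modulus of continuity.
\item For $d=2$ the optimal H\"older rates hold up to a power of $\log N$. For $d=1$ they fail. At width two the Lipschitz rate is $N^{-1}$ up to logarithms, instead of $N^{-2}$, and no amount of smoothness gives a rate better than $N^{-4}$.
\end{itemize}

\paragraph{Related Works.} Width thresholds were studied by Lu et al.\ \cite{Lu}. Hanin and Sellke \cite{HS} identified the minimal width $d+1$ for scalar functions, with depth $O(\varepsilon^{-(d+1)})$ for Lipschitz targets. For vector-valued targets see \cite{Park,CW}. Vallin, Larsson and Larson \cite{VLL} view a layer as a projection onto a half-space, and approximate a $C^2$ graph by the zero contour of a network of width $d+1$ and depth $O(\varepsilon^{-(d+1)})$. Their description of a layer, and their idea of projecting the domain away piece by piece, are our starting point.

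Yarotsky \cite{Y18} obtained the rate $\omega_f(N^{-2/d})$ at width $2d+10$, using the bit extraction technique of \cite{BMM}. Higher smoothness is treated in \cite{YZ} and by Siegel \cite{Siegel}, who obtains sharp rates at width $25d+31$. Nagler \cite{Nagler} gives sharp joint rates in width and depth, for widths above a dimension-dependent constant. The closest result to ours is that of Liu and Chen \cite{LC}, who asked for the optimal rate of the narrowest universal networks. For continuous functions they reach it at width $d+1$ in $L^p$, $p<\infty$, and at width $d+11$ in the uniform norm. Hern\'andez and Zuazua \cite{HZ} prove $L^p$ rates at width $d+1$ with explicit bounds on the weights.

Besides bit extraction, we use several other known ideas. These are repeated folding \cite{Telgarsky}, computing on digits with piecewise affine maps \cite{Moore,VYS}, undoing a computation after using its result \cite{Bennett}, and multilevel quantization as in \cite{Siegel}. The coordinates in Section~\ref{sec:cantor} resemble the inner functions of Kolmogorov's superposition theorem \cite{Kolmogorov}.

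\paragraph{Outline.} Section~\ref{sec:problem} states the results and outlines the proof. Section~\ref{sec:geometry} develops the geometry of networks of width $d+1$, and Section~\ref{sec:computing} shows how to compute with homeomorphisms of $\R^d$. The network is constructed in Section~\ref{sec:sweep}. Lower bounds are proved in Section~\ref{sec:lower}, and Section~\ref{sec:conclusions} concludes. Three auxiliary lemmas are proved in the appendix.

\section{Approximation Problem}\label{sec:problem}

We write $\|\cdot\|$ for the uniform norm on $[0,1]^d$ and $x_+=\max(x,0)$. Constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on $d$ and $s$.

\begin{definition}[Target Functions]
Let $s=k+\alpha$ with $k\ge0$ an integer and $0<\alpha\le1$. The class $\Hs$ consists of all $f\in C^k([0,1]^d)$ whose partial derivatives of order at most $k$ are bounded by $1$, and whose partial derivatives of order $k$ are $\alpha$-H\"older with constant $1$.
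\end{definition}

\begin{definition}[Networks]
The class $\mathcal N_{W,N}$ consists of all functions $F=L\circ T_n\circ\dots\circ T_1$ on $[0,1]^d$ with $n\le N$, where $T_j(x)=\mathrm{ReLU}(A_jx+b_j)$ takes values in $\R^W$ and $L$ is a real-valued affine function. We set
\begin{align}
E_W(N)=\sup_{f\in\Hs}\ \inf_{F\in\mathcal N_{W,N}}\|f-F\|.
\end{align}
\end{definition}

There are no skip connections. As in \cite{Y18,Siegel}, the weights are arbitrary real numbers.

\subsection{Main Result}

\begin{thm}[Approximation Capacity at Minimal Width]\label{thm:main}
Let $s>0$ and $N\ge2$.
\begin{enumerate}
\item[(i)] If $d\ge3$, then
\begin{align}
\boxed{cN^{-2s/d}\le E_{d+1}(N)\le CN^{-2s/d}}
\end{align}
\item[(ii)] If $d=2$, then $cN^{-s}\le E_3(N)\le CN^{-s}(\log N)^C$.
\item[(iii)] If $d=1$ and $s\ge1$, then $E_2(N)\ge c\max\{(N\log^2N)^{-s},\,N^{-4}\}$.
\end{enumerate}
\end{thm}

For $d=s=1$, the upper bound $E_2(N)\le C/N$ is contained in \cite{HS}.

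\begin{cor}[Continuous Functions]
Let $d\ge3$ and $N\ge2$. For every $f\in C([0,1]^d)$ there is $F\in\mathcal N_{d+1,N}$ with $\|f-F\|\le C\omega_f(N^{-2/d})$.
\end{cor}

\begin{proof}
Put $h=N^{-2/d}$. The multilinear interpolant of $f$ on a grid of mesh size between $h/2$ and $h$ has error at most $C\omega_f(h)$ and Lipschitz constant at most $C\omega_f(h)/h$. Subtract a constant, rescale, and apply (i) with $s=1$.
\end{proof}

\subsection{Proof Outline}

At resolution $2^{-m}$ the target is described by $O(2^{md})$ bits. We must evaluate it with $O(2^{md/2})$ layers.
\begin{itemize}
\item In Section~\ref{sec:geometry} we write the state as $(z,t,y)\in\R^{d-1}\times\R\times\R$. The coordinate $t$ is a timer, and $y$ accumulates increments of the target after the timer has reached zero. The data thus lie on a book with three pages. We show that one page can be deformed while the others are kept fixed.
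\item In Section~\ref{sec:computing} we show that such deformations can evaluate Boolean circuits and read a table of $S$ bits with $O(\sqrt S)$ layers, with no exceptional set.
\item In Section~\ref{sec:sweep} we sweep the domain along paths indexed by $z$. Straight paths would require $2^m$ steps, each reading a table of $2^{m(d-1)}$ bits, for a total of $2^{m(d+1)/2}$ layers. We use instead paths that follow only $O(1)$ edges of each dyadic grid. Most steps then read a small table, and the costs form a convergent series when $d\ge3$.
\end{itemize}

\subsection{Application to Binary Classification}

In \cite{VLL}, two classes in a ball of $\R^d$ are described by the sign of a $C^2$ function $\phi$ with bounded derivatives. A network of width $d+1$ and depth $O(\varepsilon^{-(d+1)})$ is shown to classify every point with $|\phi|>\varepsilon$ correctly. Extending $\phi$ to a cube and applying Theorem~\ref{thm:main} gives the same guarantee, at the same width, with depth
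\begin{align}
N\lesssim\varepsilon^{-d/4}\qquad(d\ge3),
\end{align}
and with depth $\varepsilon^{-d/(2s)}$ if $\phi$ has smoothness $s$. The argument of Section~\ref{sec:vc} uses only signs, so these orders are optimal for classification too. If the graph of $\phi$ is wanted as a zero contour in $\R^{d+1}$, the function $F(x)-y$ provides it at the same depth, using one more neuron to carry the extra input $y$.

\section{Geometrical Structure of Narrow Networks}\label{sec:geometry}

We assume $d\ge2$ until Section~\ref{sec:lower}.

\subsection{Projections and Bends}

Let $\lambda$ be a nonconstant affine function with linear part $\lambda'$, let $v$ be a vector, and consider
\begin{align}\label{eq:move}
u\mapsto u+\lambda(u)_+\,v.
\end{align}
If $\lambda'(v)=-1$, this is the \emph{projection} onto $\{\lambda\le0\}$ along $v$. If $\lambda'(v)>-1$, we call it a \emph{bend}. A bend is a homeomorphism that preserves the sign of $\lambda$, and its inverse is a bend with the same $\lambda$. The following observation is from \cite{VLL}.

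\begin{lem}[Projections as Layers]\label{lem:layers}
Let $G$ be a composition of $N$ projections and any number of affine maps of $\R^{d+1}$, and let $L$ be affine. Then $x\mapsto L(G(x,0))$ belongs to $\mathcal N_{d+1,N}$.
\end{lem}

\begin{proof}
In affine coordinates with $u_1=-\lambda$ and $v=e_1$, a projection applies ReLU to $u_1$ and fixes the other coordinates. These can be translated so that they are positive on the compact set that the projection acts on.
\end{proof}

\begin{definition}[Cost]
A map from a subset of $\R^d$ to $\R^d$ has \emph{cost} at most $k$ if, on each compact subset of its domain, it agrees with a composition of at most $k$ bends and any number of invertible affine maps.
\end{definition}

Costs add under composition, and a homeomorphism of $\R^d$ has the same cost as its inverse. Applying an increasing piecewise linear bijection with $k$ breakpoints to one coordinate costs at most $k$. So does adding to one coordinate a continuous piecewise linear function, with $k$ breakpoints, of another. Finally, if $x$ is a coordinate, $\theta$ is an affine function of the other coordinates, and $a>0$, then
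\begin{align}\label{eq:scale}
x\mapsto x+(a-1)\big((x+\theta)_+-\theta_+\big)
\end{align}
is a composition of two bends. It multiplies $x$ by $a$ where $\theta\ge|x|$, and fixes $x$ where $\theta\le-|x|$.

One extra dimension suffices to realize bends, even when other data are attached to the hyperplane being deformed.

\begin{lem}[Bending a Flap]\label{lem:flap}
Let $H,K_0\subset\R^d$ and $K_1\subset\R^d\times\R$ be compact, and suppose that $\operatorname{dist}(u,H)\le C_0y$ for all $(u,y)\in K_1$ and some $C_0>0$. Let $\Theta$ be a composition of $k$ bends and invertible affine maps. Suppose that each bend has $\lambda\ge0$ or $\lambda\le0$ throughout the image of $H$ under the preceding factors, and let $A$ be the affine map obtained by replacing $\lambda_+$ by $\lambda$ or $0$ accordingly. Then some composition of $2k$ projections and affine maps of $\R^{d+1}$ satisfies
\[
(u,0)\mapsto(\Theta(u),0)\quad(u\in K_0),\qquad (u,y)\mapsto(A(u),y)\quad((u,y)\in K_1).
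\]
The sets $H$ and $K_1$ may be empty.
\end{lem}

\begin{proof}
An invertible affine map of $u$ preserves the hypothesis on $K_1$, with a new $C_0$. It therefore suffices to treat one bend. If $\lambda\ge0$ on $H$, it equals a bend with $-\lambda$ followed by the affine map $u\mapsto u+\lambda(u)v$. We may thus assume $\lambda\le0$ on $H$.

Choose $M>0$ with $\lambda(u)-My\le0$ on $K_1$, and $v'$ with $\lambda'(v')=-1-M$. The maps
\[
(u,y)\mapsto(u,y)+(\lambda(u)-My)_+(v',-1),\qquad (u,y)\mapsto(u,y)+(-y)_+(v-v',1)
\]
are projections that fix $K_1$. They send $(u,0)$ first to $(u+\lambda(u)_+v',-\lambda(u)_+)$ and then to $(u+\lambda(u)_+v,0)$.
\end{proof}

\subsection{A Book with Three Pages}

Let $Z\subset\R^{d-1}$ be a compact box. The \emph{book} is the subset of $Z\times\R^2$, with coordinates $(z,t,y)$, formed by the three \emph{pages}
\[
\mathbf A=\{t\ge0,\ y=0\},\qquad \mathbf B_\pm=\{t=0,\ \pm y\ge0\}.
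\]
We identify each page with $Z\times[0,\infty)$. A \emph{fibre map} is a map $(z,t)\mapsto(z,V(z,t))$ with $V$ continuous and strictly increasing in $t$. We denote it by $V$ as well.

\begin{prop}[Deforming One Page]\label{prop:page}
Let $V$ be a fibre map on $Z\times[0,T]$ of cost $k$, and suppose that $V(z,t)=t$ for $t\le\delta$, for some $\delta>0$. On the part of the book where $t,|y|\le T$, the map that acts as $V$ on one page and fixes the other two is a composition of at most $2k+C$ projections and affine maps.
\end{prop}

\begin{proof}
\emph{Shrinking the hinge.} The bends composing $V$ need not have constant sign on the hinge $H=Z\times\{0\}$, so we first shrink it. The box $Z\times[0,\delta]$ is covered by finitely many closed $d$-dimensional polyhedra, on each of which every bend uses a single affine branch. On each of them the composite branch is the identity. One of them contains a neighbourhood in $H$ of some point $(z^*,0)$.

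Let $E$ apply \eqref{eq:scale} to every coordinate $x=z_i-z_i^*$, with $\theta=\operatorname{diam}(Z)(1-2t/\delta)$. Take $a<1$ so small that $E(H)$ lies in this neighbourhood. The map $E$ is the identity on the page for $t\ge\delta$, and it maps $Z\times[0,\delta]$ into itself. Hence $E^{-1}\circ V\circ E=V$ on the page. This factorization has $k+4(d-1)$ bends and satisfies the sign hypothesis of Lemma~\ref{lem:flap}, with $A=\id$.

\emph{Turning the other pages.} It remains to place the other two pages strictly on one side of the hyperplane containing the chosen page, and to restore them afterwards. We use projections in the $(t,y)$-plane, which move only the page $\mathbf B_-$ of direction $(0,-1)$.

To deform $\mathbf A$, project onto $\{t+y\ge0\}$ so that $(0,-1)\mapsto(-1,1)$. Apply Lemma~\ref{lem:flap}, and project onto $\{t\ge0\}$ so that $(-1,1)\mapsto(0,-1)$.

To deform $\mathbf B_+$, project onto $\{t+y\ge0\}$ so that $(0,-1)\mapsto(1,-1)$. Apply Lemma~\ref{lem:flap} with $t$ and $y$ interchanged. Then project onto $\{y\ge0\}$ and onto $\{t\ge0\}$ so that $(1,-1)\mapsto(-1,0)\mapsto(0,-1)$. The case of $\mathbf B_-$ is symmetric.
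\end{proof}

\subsection{A Single Transfer}

We now advance the timer by an amount $a(z)$ and add an increment to $y$. Let $\eta>0$. Let $a(z)\ge0$ and $u(z,t)\ge0$ be continuous, with $u$ nonincreasing in $t$ and $u(z,t)=0$ for $t\ge a(z)$. Put
\[
\tilde u(z,t)=u(z,t)+\eta\Big(1-\frac{t}{a(z)+\eta}\Big)_+,\qquad b(z)=\tilde u(z,0)\ge\eta,
\]
and define the fibre maps
\begin{align}\label{eq:pagemaps}
\begin{split}
V_{\mathbf A}&=\eta(1-\tilde u/b)+(t-a-\eta)_+,\\
V_-&=\eta\min(t/b,1)+(t-b)_+,\\
V_+&=b\min(t/\eta,1)+(t-\eta)_+.
\end{split}
\end{align}
All three are the identity on fibres where $a(z)=0$. The map
\[
\zeta(z,t,y)=\big(z,(t-\eta)_+,y+(\eta-t)_+\big)
\]
is a projection followed by a translation, and it maps the book into itself.

\begin{lem}[Transfer]\label{lem:transfer}
Apply $V_{\mathbf A}$ on $\mathbf A$ and $V_-$ on $\mathbf B_-$, then $\zeta$, and then $V_+$ on $\mathbf B_+$. The resulting map of the book is
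\begin{align}\label{eq:transfer}
\boxed{(z,t,y)\mapsto\big(z,\ (t-a(z)-\eta)_+,\ y+\tilde u(z,t)\big)}
\end{align}
\end{lem}

\begin{proof}
A point of $\mathbf A$ with $t\ge a+\eta$ goes to $t-a$ and then to $t-a-\eta$. If $t\le a+\eta$, then $\zeta$ places it in $\mathbf B_+$ at height $\eta\tilde u/b$, and $V_+$ moves it to height $\tilde u$. A point with $t=0$ has, after $\zeta$, the height $y+b$, $\eta(y+b)/b$ or $y+\eta$, according as $y\le-b$, $-b\le y\le0$ or $y\ge0$. In each case its final height is $y+b$.
\end{proof}

Conjugating by $y\mapsto-y$ subtracts $\tilde u$ instead.

\section{Computing with Bends}\label{sec:computing}

Fix an integer $m\ge2$, and write $\poly$ for a quantity bounded by $m^C$. A function of arguments with $\poly$ binary digits is \emph{efficient} if a Boolean circuit of size $\poly$ computes it. For a real-valued function, we require this for every prescribed accuracy $2^{-\poly}$. In this section $n\le\poly$, and grids are padded to powers of two when necessary.

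\begin{definition}[Lookups and Words]
A \emph{lookup of size $S$} is a function $\beta(e)=\mathrm{Tab}(a(e))$, where the address $a(e)\in\{0,\dots,S-1\}$ is efficient and the table $\mathrm{Tab}$, with values in $\{0,1\}$, is arbitrary. A \emph{word of weight $\Lambda$} is a list of $\poly$ lookups whose sizes satisfy $\sum_l\sqrt{S_l}\le\Lambda$.
\end{definition}

An efficient bit is a lookup of size two.

\subsection{Elementary Operations}

For $\phi:\R^{d-1}\to\R$, let $\Sigma_\phi(z,t)=(z,t+\phi(z))$. We use the piecewise linear hat function
\[
\chi(z)=\big|\{\theta\in[0,1):\lfloor z_i+\theta\rfloor=0\text{ for all }i\}\big|.
\]
It vanishes outside $(-1,1)^{d-1}$, and its integer translates sum to one. We call an integer node $q$ \emph{adjacent} to $z$ if $\chi(z-q)\ne0$. The next three lemmas are proved in Appendix~\ref{app}.

\begin{lem}[Hat Function]\label{lem:hat}
For every real $\epsilon$, the map $\Sigma_{\epsilon\chi}$ has cost $O(1)$.
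\end{lem}

\begin{lem}[Periodic Maps]\label{lem:periodic}
The following homeomorphisms of $\R^d$ have cost $O(n+1)$.
\begin{enumerate}
\item[(a)] The map that applies a translate of $\alpha$ to one coordinate on each of $2^n$ consecutive unit intervals, and is the identity elsewhere. Here $\alpha$ is an odd increasing piecewise linear bijection of $[-\frac12,\frac12]$ with $O(1)$ breakpoints, equal to the identity near the endpoints.
\item[(b)] The map $\Sigma_{\phi^*}$, where $\phi$ is supported in the interior of a cube, $\Sigma_\phi$ has cost $O(1)$, and $\phi^*$ extends $\phi$ by odd reflections to an array of $2^n$ cubes in each direction and by zero beyond.
\end{enumerate}
\end{lem}

\begin{lem}[Switches]\label{lem:switch}
Let $\beta$ be a lookup of size $S$ on $\{0,\dots,2^n-1\}^d$. There is a vector $v\neq0$ such that, for every $h>0$, some homeomorphism of $\R^d$ of cost $O(\sqrt S)+\poly$ equals the translation by $h\beta(e)v$ near each grid point $e$.
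\end{lem}

\subsection{Moving Blocks}

Lemma~\ref{lem:switch} gives no control away from the grid points. We regain control by using it only in conjugations.

\begin{lem}[Block Shifts]\label{lem:blocks}
Let $(\beta_l(q,j))_l$ be a word of weight $\Lambda$, where $q\in\{0,\dots,2^n-1\}^{d-1}$ and $0\le j<2^n$. Let $\sum_l|\epsilon_l|\le\frac1{16}$. There is a fibre homeomorphism of $\R^d$, of cost $O(\Lambda)+\poly$, that translates each segment $\{z\}\times[j-\frac1{16},j+\frac1{16}]$ by
\[
\sum_q\chi(z-q)\sum_l\epsilon_l\beta_l(q,j).
\]
Its restriction to the fibre over $z$ depends on the word only through its values at nodes adjacent to $z$.
\end{lem}

\begin{proof}
Fix $l$ and a residue $q_0\in\{0,\dots,7\}^{d-1}$. Apply Lemma~\ref{lem:periodic}(b) to $\epsilon_l\chi(\cdot-q_0)$ on the cube $q_0+[-2,2]^{d-1}$. The resulting $\phi^*$ has one bump at each $q\in q_0+4\Z^{d-1}$ in the array. This bump equals $\epsilon_l\chi(\cdot-q)$ when $q\equiv q_0\pmod 8$.

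Let $\alpha$ act on $t$ as in Lemma~\ref{lem:periodic}(a), with $\alpha(j+t)=j+2t$ for $|t|\le\frac18$ and $\alpha(j+t)=j+t$ for $\frac38\le|t|\le\frac12$. Consider
\[
\Gamma=\Sigma_{\phi^*}^{-1}\circ\alpha\circ\Sigma_{\phi^*}\circ\alpha^{-1}.
\]
Since $|\phi^*|\le\frac1{16}$, this fibre map translates by $\phi^*(z)$ where $|t-j|\le\frac18$. It is the identity on fibres where $\phi^*(z)=0$, and outside the disjoint boxes
\[
B_e=(q+[-1,1]^{d-1})\times[j-\tfrac7{16},j+\tfrac7{16}],\qquad e=(q,j).
\]
Thus $\Gamma=\prod_e\Gamma_e$ with $\Gamma_e$ supported in $B_e$. Call $e$ \emph{selected} if $q$ is a node of the given grid, $q\equiv q_0\pmod8$, and $\beta_l(e)=1$.

Fix a compact set $K$. By Lemma~\ref{lem:switch}, there is a homeomorphism $\gamma$ that is the identity near the selected points and moves the other points $e$ far away from $K$. By Lemma~\ref{lem:periodic}(a), applied to each coordinate, there is a homeomorphism $\Psi$ that contracts every $B_e$ towards $e$ by a prescribed factor. Its cost and a bound on its displacement are independent of that factor. For a small enough factor, $\Omega=\Psi^{-1}\gamma\Psi$ fixes the selected boxes pointwise and maps the others outside $K$. The maps $\Omega\Gamma_e\Omega^{-1}$ have disjoint supports, contained in $\Omega(B_e)$. Therefore
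\[
\Omega\Gamma\Omega^{-1}=\prod_{e\text{ selected}}\Gamma_e\qquad\text{on }K.
\]
The product on the right thus has cost $O(\sqrt{S_l})+\poly$.

Compose these products over all $l$ and $q_0$. A point with $|t-j|\le\frac1{16}$ stays in $|t-j|\le\frac18$ throughout, so the translations add up. The last assertion holds because a selected $\Gamma_{(q,j)}$ moves only fibres to which $q$ is adjacent.
\end{proof}

We may use a single block and rescale $t$ so that the block covers any given compact set. Hence $\Sigma_\phi$ has cost $O(\Lambda)+\poly$ whenever $\phi=\sum_q\phi_q\chi(\cdot-q)$ and the binary digits of the integers $\phi_q\ge0$ form a word of weight $\Lambda$.

\begin{lem}[Monotone Interpolation]\label{lem:interp}
Let $V_k(q)$, for $0\le k<2^n$ and $q\in\{0,\dots,2^n-1\}^{d-1}$, be efficient dyadic numbers with $\poly$ digits, strictly increasing in $k$. There is a fibre homeomorphism of cost $\poly$ with the following properties for $z\in[0,2^n-1]^{d-1}$.
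\begin{enumerate}
\item[(a)] On a neighbourhood of $t=k$ that does not depend on $z$, it is the translation taking $k$ to $V_k(z)=\sum_q\chi(z-q)V_k(q)$.
\item[(b)] It is the identity on the fibre over $z$ if $V_k(q)=k$ for all $k$ and all $q$ adjacent to $z$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose a power of two $D$ with $2^n\le D\le2^{\poly}$ and $|V_k|\le D$. Choose $0<\delta\le\frac12$ with $V_{k+1}-V_k\ge2\delta$. At stage $i=0,\dots,n$ we use windows of length $P_i=2^{i+6}D$ with centres $c_{i,j}=(j+\frac12)P_i$. We arrange that the point starting at $t=k$ is then at
\begin{align}\label{eq:stage}
c_{i,\lfloor k/2^i\rfloor}+V_k(z).
\end{align}
After rescaling, Lemma~\ref{lem:blocks} translates the intervals $|t-c_{i,j}|\le4D$ by interpolants of any efficient dyadic numbers in $[-D,D]$, at cost $\poly$. For this we use the digits of their positive and negative parts. Stage $0$ is therefore reached by $t\mapsto(t+\frac12)P_0$ and one block shift.

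To merge windows $2j$ and $2j+1$ of stage $i$, let $k=(2j+1)2^i$ and $R_j=\frac12(V_{k-1}+V_k)$. Shift both windows by $-R_j(z)$. Their points now lie in
\[
c_{i,2j}+[-2D,-\delta]\qquad\text{and}\qquad c_{i,2j+1}+[\delta,2D].
\]
One periodic map from Lemma~\ref{lem:periodic}(a) translates neighbourhoods of these intervals, for all $j$ at once, so that they become $c_{i+1,j}+[-2D,-\delta]$ and $c_{i+1,j}+[\delta,2D]$. A block shift by $R_j(z)$ gives \eqref{eq:stage} for $i+1$.

After stage $n$, subtract $c_{n,0}$ and call the result $\Theta_V$. Near $t=k$ it equals $V_k(z)+P_0(t-k)$. Let $\Theta_0$ be the same construction, with the same $D$, $\delta$ and digit positions, for the data $V_k(q)=k$. Then $\Theta_V\circ\Theta_0^{-1}$ satisfies (a). It satisfies (b) by the last assertion of Lemma~\ref{lem:blocks}.
\end{proof}

\subsection{Fibre Maps Controlled by a Table}

Lemma~\ref{lem:interp} reads its data many times. To avoid logarithmic losses, we must read the large tables only a bounded number of times. We do so by laying out the maps for all possible words along the $t$-axis and selecting one by a shear.

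\begin{prop}[Controlled Fibre Maps]\label{prop:control}
Let $Z\subset[0,2^n)^{d-1}$ be a box with integer corners. Let $q$ range over the points of $Z$ in one residue class of $\Z^{d-1}$ modulo $8$, let $Q_q=q+[-1,1]^{d-1}$, and let $w(q)$ be a word of weight $\Lambda$. Let $V$ be a $2^{\poly}$-Lipschitz fibre map of $Z\times[0,1]$ onto itself. Suppose that $V(z,t)=t$ outside the cubes $Q_q$, and that $V(z,t)$ is an efficient function of $(z,t,w(q))$ for $z\in Q_q$.

Then, for any prescribed $\delta=2^{-\poly}$, there is a fibre map $\tilde V$ on $Z\times[0,1]$ that is the identity near $t=0$ and satisfies
\begin{align}
\boxed{|\tilde V-V|\le C\delta,\qquad \operatorname{cost}(\tilde V)\le C\Lambda+\poly}
\end{align}
\end{prop}

\begin{proof}
Regard words as nonnegative integers, and assume that $\delta$ is a power of two. Choose a dyadic mesh size $\mu=2^{-\poly}\le\frac12$ with $\mu\operatorname{Lip}(V)\le\delta$. For every word $w$ and every point $(z',t')$ of the $\mu$-grid in $Z\times[0,1]$, we define a value $U(z',w+t')$.

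If $z'$ lies in no cube, the value is $w+t'$. Otherwise run the circuit for $V(z',t')$, at accuracy $\delta$, with $w$ in place of $w(q)$. We force its output to be monotone in $t'$ as follows. Set the values at $0$ and $1$ to $0$ and $1$, and recursively clamp the value at the midpoint of each dyadic interval between the values at its endpoints. Call the result $\hat V$. It is efficient, since it involves only the ancestors of $t'$. If $w=w(q)$, then $|\hat V-V|\le\delta$ by induction, because $V$ is increasing. Put
\[
U(z',w+t')=w+(1-\delta)\hat V+\delta t'.
\]
These data are efficient and strictly increasing, and they fix the integers. Lemma~\ref{lem:interp}, rescaled to mesh size $\mu$, gives a fibre map $\tilde U$ of cost $\poly$.

Give every integer node the word of a nearest $q$, and let $\phi$ be the interpolant. Define
\[
\tilde V=\Sigma_\phi^{-1}\circ\tilde U\circ\Sigma_\phi,
\]
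which has the stated cost. If $|z-q|_\infty>2$ for all $q$, then $\tilde U$ is the identity on the fibre over $z$, and so are $\tilde V$ and $V$. If $|z-q|_\infty\le2$, then $\phi(z)=w(q)$. At grid values $t'$, the number $\tilde V(z,t')$ is then an average of numbers within $C\delta$ of $V(z,t')$. Monotonicity extends the estimate to all $t$. Finally, Lemma~\ref{lem:interp}(a) at the point $w(q)$ shows that $\tilde V$ is the identity near $t=0$.
\end{proof}

\section{Sweeping the Domain}\label{sec:sweep}

Fix $f\in\Hs$ and put $\eta=2^{-\lceil(s+3)m\rceil}$. The \emph{grid of level $k$} is the subdivision of $[0,1]^d$ into cells of side $2^{-k}$.

\subsection{Encoding the Target}

\begin{lem}[Multilevel Code]\label{lem:code}
There is a $C2^m$-Lipschitz function $p=\sum_{k=0}^mp_k$ with $\|f-p\|\le C2^{-ms}$. On each cell of level $k$, the function $p_k$ is a rational polynomial of degree at most $\lceil s\rceil$ in each variable, efficiently specified by $O(m-k+1)$ bits.
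\end{lem}

\begin{proof}
Let $I_k$ be continuous tensor-product Lagrange interpolation of this degree on the grid of level $k$, with equispaced nodes, and let $I_{-1}=0$. Taylor's theorem gives $\|f-I_kf\|\le C2^{-ks}$. Obtain $p_k$ from $I_kf-I_{k-1}f$ by rounding its nodal values to multiples of $2^{-\lceil ms\rceil-(m-k)}$. These values are $O(2^{-ks})$, so each needs $O(m-k+1)$ bits. The rounding errors sum to $O(2^{-ms})$. The Lipschitz bound holds because $p$ is continuous, bounded, and polynomial on the cells of level $m$.
\end{proof}

\subsection{Cantor Coordinates}\label{sec:cantor}

Let $K=5d$ and $B=2dK^m$. For $1\le i\le d$ and $k=\sum_{l<m}k_l2^l$ with $k_l\in\{0,1\}$, let \emph{ramp $k$ of coordinate $i$} be the closed unit interval with left endpoint
\[
i\sum_{l<m}k_lK^{l+1}.
\]
The ramps of one coordinate are disjoint, ordered by $k$, and contained in $[0,B]$. Let $\rho_i:\R\to[0,1]$ be the continuous function that rises linearly from $k2^{-m}$ to $(k+1)2^{-m}$ on ramp $k$ and is locally constant elsewhere. With $Z=[0,2B]^{d-1}$, $z_d=B$ and $T=3B$, define
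\begin{align}
\boxed{X(z,t)=\big(\rho_1(t-z_1),\dots,\rho_d(t-z_d)\big),\qquad g=p\circ X}
\end{align}
For $z\in Z$, the path $X(z,\cdot)$ runs from $0$ to $(1,\dots,1)$ during $[0,T]$. The function $g$ is bounded by $C$ and is $C$-Lipschitz.

Let $\sigma_i:[0,1]\to[0,B]$ be an increasing piecewise linear function with $O(2^m)$ breakpoints that inverts $\rho_i$ on each interval $[k2^{-m},(k+1)2^{-m}-\eta]$. Then $|\rho_i(\sigma_i(x))-x|\le\eta$. Define $\Phi(x)=(z,t)\in Z\times[0,T]$ by $t=B+\sigma_d(x_d)$ and $z_i=t-\sigma_i(x_i)$. This gives
\begin{align}\label{eq:Phi}
\operatorname{cost}(\Phi)\le C2^m,\qquad \|g\circ\Phi-f\|\le C2^{-ms}.
\end{align}
It remains to compute $g$. The benefit of these coordinates is that every path, without exception, has the following structure.

\begin{lem}[Structure of the Paths]\label{lem:paths}
For each $z\in Z$, the path $X(z,\cdot)$ is locally constant outside a family of time intervals with disjoint interiors, called \emph{pieces}. Each piece has a rank $\ell\in\{0,\dots,m\}$, and there are at most $4d^2$ pieces of each rank.
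\begin{enumerate}
\item[(a)] On a piece of rank $0$, the path is affine and stays in one cell of level $m$.
\item[(b)] On a piece of rank $\ell\ge1$, the path traverses one edge of the grid of level $m-\ell$, through $2^\ell$ ramps.
\end{enumerate}
The ordered list of pieces is an efficient function of $z$.
\end{lem}

\begin{proof}
A \emph{hull} of rank $\ell$ and coordinate $i$ is the convex hull of the $2^\ell$ ramps with prescribed digits $k_l$, $l\ge\ell$, translated by $z_i$. Its length is at most $2dK^\ell$, and its left endpoint is
\[
z_i+i\sum_{l\ge\ell}k_lK^{l+1}.
\]
Hulls of equal rank and coordinate are disjoint. Outside them, $X_i(z,t)$ is a multiple of $2^{\ell-m}$.

For $i\ne i'$, at most one pair of hulls of rank $\ell$ and coordinates $i,i'$ can meet. Indeed, if the hulls with digits $k_l$ and $k'_l$ meet, then
\[
\Big|z_i-z_{i'}+\sum_{l\ge\ell}(ik_l-i'k_l')K^{l+1}\Big|\le2dK^\ell.
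\]
The sum is a multiple of $K^{\ell+1}>4dK^\ell$, so it is determined by $z$. The possible coefficients $0,i,-i',i-i'$ are distinct modulo $K$, so the sum determines all the digits.

Call a hull \emph{crowded} if it meets a hull of the same rank and another coordinate. There are at most $d(d-1)$ crowded hulls of each rank, and the parent of a crowded hull is crowded. Take as pieces the maximal uncrowded hulls. Each of them has rank $m$ or a crowded parent, so there are at most $2d^2$ of each rank. On such a hull the other coordinates are constant multiples of $2^{\ell-m}$, so the path traverses an edge.

An uncrowded hull meets no hull of another coordinate of equal or smaller rank. Hence these pieces are disjoint from each other and from the ramps they do not cover, which are exactly the crowded ramps. Cut the union of the crowded ramps at their endpoints. This gives at most $2d^2$ further pieces, which have rank $0$ and satisfy (a).

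Two hulls can meet only if their parents do. The pieces can therefore be found by examining $O(1)$ hulls of each rank, starting from rank $m$.
\end{proof}

\subsection{A Common Schedule}

The order of the pieces depends on $z$, while all paths must pass through the same layers.

\begin{lem}[Timetable]\label{lem:timetable}
There is a sequence in $\{0,\dots,m\}$ in which each $\ell$ occurs at most $C(\ell+1)^5$ times, and which contains as a subsequence every sequence in which each $\ell$ occurs at most $4d^2$ times.
\end{lem}

\begin{proof}
Let $a_{-1}=0$ and $a_j=2^{2^j}$. Let $G_j$ list the integers of $[a_{j-1},a_j)\cap[0,m]$. Let $\mathcal T_j$ be empty if $G_j$ is empty, and otherwise define it by the concatenation
\[
\mathcal T_j=\mathcal T_{j+1}\,(G_j\,\mathcal T_{j+1})^{4d^2a_j}.
\]
An admissible sequence has at most $4d^2a_j$ entries from $G_j$. By downward induction, $\mathcal T_j$ contains every admissible sequence with entries at least $a_{j-1}$. An entry $\ell$ of $G_j$ occurs in $\mathcal T_0$ at most
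\[
\prod_{i\le j}(4d^2a_i+1)\le(8d^2)^{j+1}a_j^2
\]
times. For $j\ge1$ we have $a_j\le\ell^2$ and $(8d^2)^{j+1}\le C\ell$.
\end{proof}

Replace each entry $\ell$ of the timetable by $2^\ell$ \emph{steps} of rank $\ell$. Embed the ranks of the pieces greedily in the timetable, and assign the ramps of each piece to the corresponding steps. A piece of rank $0$ takes a single step. Insert an idle step of the same rank before every step, and one after the last, to cover the times when the path is constant. Steps with nothing assigned have length zero. We obtain times
\[
0=t_0(z)\le t_1(z)\le\dots\le t_R(z)=T.
\]
The rank of step $r$ does not depend on $z$. There are at most $C(\ell+1)^52^\ell$ steps of rank $\ell$, and each $t_r$ is efficient.

\begin{lem}[Data of a Step]\label{lem:step}
Let step $r$ have rank $\ell$. On $[t_{r-1}(z),t_r(z)]$, the function $g(z,\cdot)$ is a polynomial of degree at most $D=d\lceil s\rceil$. Its coefficients are efficient functions of $z$ and of a word $w_r(z)$ of weight
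\begin{align}\label{eq:weight}
\Lambda_\ell\le C(\ell+1)^2\,2^{(m-\ell)d/2}.
\end{align}
\end{lem}

\begin{proof}
During an active step, the path is affine and lies in one cell of level $m$. For $\ell\ge1$, the position of the ramp within its edge is fixed by $r$. A cell containing it is therefore specified by the edge alone, for which there are $O(2^{(m-\ell)d})$ possibilities. For $\ell=0$ this bound counts all cells. During an idle step, the path rests at the starting point of the next step if that step is active, and the last idle step rests at $(1,\dots,1)$. We give all other idle steps length zero. Nothing is required of steps of length zero.

Let $w_r(z)$ consist of the bits of $p_0,\dots,p_m$ on the ancestors of this cell. A bit of $p_k$ can be addressed either by the edge or by the ancestor of level $k$. It is therefore a lookup of size $O(2^{\min(k,m-\ell)d})$. The weight is at most
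\[
C\sum_{k=0}^m(m-k+1)2^{\min(k,m-\ell)d/2}\le C(\ell+1)^22^{(m-\ell)d/2}.\qedhere
\]
\end{proof}

\subsection{Continuous Fronts}

The times $t_r(z)$ are discontinuous in $z$. We replace them by a nondecreasing sequence of continuous \emph{fronts} $\tau:Z\to[0,T]$.

\paragraph{Construction.} Colour the nodes $q\in\eta\Z^{d-1}\cap Z$ by the residue of $q/\eta$ modulo $8$. Let $Q_q=q+[-\eta,\eta]^{d-1}$ and
\[
\psi_q(z)=T\min\big(1,(2-2|z-q|_\infty/\eta)_+\big).
\]
Start with $\tau=0$. For $r=1,\dots,R$, and for each colour in turn, replace $\tau$ by
\begin{align}\label{eq:front}
\tau'=\max\Big(\tau,\ \max_{q\text{ of this colour}}\min\big(\psi_q,t_r(q)\big)\Big).
\end{align}
Every front is $2T/\eta$-Lipschitz. It is also efficient, because only the latest term of each nearby node matters. The last front equals $T$.

If $\tau'(z)>\tau(z)$, then $z\in Q_q$ for a unique node $q$ of the current colour, and
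\begin{align}\label{eq:inside}
[\tau(z),\tau'(z)]\subset[t_{r-1}(q),t_r(q)].
\end{align}
Indeed, $\psi_q(z)\ge\tau'(z)>\tau(z)\ge\min(\psi_q(z),t_{r-1}(q))$, which forces $\tau(z)\ge t_{r-1}(q)$.

\paragraph{Rounds.} Lemma~\ref{lem:transfer} needs monotone increments, so we subdivide once more. Let $P$ be the polynomial $g(q,\cdot)$ on $[t_{r-1}(q),t_r(q)]$, which has rational coefficients. If $P$ is not constant, enclose the zeros of $P'$ in disjoint rational intervals of length at most $\eta$. Such root isolation is efficient \cite[Chapter~10]{BPR}. Let $\tilde P$ start at the same value as $P$, with derivative zero on these intervals and $P'$ elsewhere. Extend it by constants outside $[t_{r-1}(q),t_r(q)]$.

Then $|\tilde P-P|\le C\eta$ on that interval, and $\tilde P$ has at most $D$ monotone parts, with rational endpoints. Allowing repetitions, we can compute
\[
t_{r-1}(q)=\xi_0\le\xi_1\le\dots\le\xi_{2D}=t_r(q)
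\]
such that $(-1)^i\tilde P$ is nonincreasing on $[\xi_{i-1},\xi_i]$. Let $\tau_i$ be the median of $\tau,\xi_i,\tau'$ on each cube $Q_q$ of the current colour, and let $\tau_i=\tau$ elsewhere. By \eqref{eq:inside}, $\tau_0=\tau$ and $\tau_{2D}=\tau'$.

We call the passage from $\tau_{i-1}$ to $\tau_i$ a \emph{round}. Each step consists of $O(1)$ rounds. With $a=\tau_i-\tau_{i-1}$, the ideal action of the round on the book is
\begin{align}\label{eq:ideal}
\Pi(z,t,y)=\Big(z,\ (t-a)_+,\ y+g\big(z,\tau_{i-1}+\min(t,a)\big)-g(z,\tau_i)\Big).
\end{align}

\begin{prop}[One Round]\label{prop:round}
Consider a round in a step of rank $\ell$, and the part of the book where $t,|y|\le CT$. Some composition of $O(\Lambda_\ell)+\poly$ projections and affine maps sends this set into the book, preserves $z$, and differs from $\Pi$ by $O(\eta)$.
\end{prop}

\begin{proof}
On each cube $Q_q$ of the current colour, put
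\[
u(z,t)=(-1)^i\Big(\tilde P\big(\tau_{i-1}+\min(t,a)\big)-\tilde P(\tau_i)\Big),
\]
and put $u=0$ elsewhere. Where $a>0$ we have $[\tau_{i-1},\tau_i]\subset[\xi_{i-1},\xi_i]$. Hence $a$ and $u$ satisfy the hypotheses of Lemma~\ref{lem:transfer}. Since $|g(z,\cdot)-g(q,\cdot)|\le C\eta$ on $Q_q$, the map \eqref{eq:transfer}, with the sign $(-1)^i$ in front of $\tilde u$, differs from $\Pi$ by $O(\eta)$.

The three maps \eqref{eq:pagemaps} are $2^{O(m)}$-Lipschitz and equal the identity outside the cubes. On $Q_q$ they are efficient functions of $(z,t,w_r(q))$. Choose a power of two $T'=O(T)$ that exceeds $a+\eta$, $b$, and all arguments at which these maps are used. Redefine them affinely on $[2T',4T']$ so that they fix $4T'$.

After rescaling $z$ by $\eta$ and $t$ by $4T'$, Proposition~\ref{prop:control} approximates each map within $\eta^2$ in the original units, at cost $O(\Lambda_\ell)+\poly$. Proposition~\ref{prop:page} realizes the approximants on their pages. The slope of $V_+$ in the range used is $O(1/\eta)$, so these replacements change the composition by $O(\eta)$.
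\end{proof}

\subsection{Error and Total Number of Layers}

\begin{thm}[Error Estimate]\label{thm:upper}
Let $d\ge2$, $s>0$, $m\ge2$ and $f\in\Hs$. There is a ReLU network $F$ of width $d+1$ and depth $N$ such that
\begin{align}
\boxed{\|f-F\|\le C2^{-ms},\qquad N\le\begin{cases}C2^{md/2}&\text{if }d\ge3,\\ m^C2^m&\text{if }d=2.\end{cases}}
\end{align}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:flap} and \eqref{eq:Phi}, $O(2^m)$ projections send $(x,0)$ to the point $(z,t,0)\in\mathbf A$ with $(z,t)=\Phi(x)$. We then perform all the rounds.

By induction on \eqref{eq:ideal}, the ideal state at front $\tau$ is
\[
\big(z,\ (t-\tau)_+,\ g(z,\min(t,\tau))-g(z,\tau)\big).
\]
At the last front, its third coordinate is $g(z,t)-p(1,\dots,1)$. We let $F$ be the third coordinate of the actual final state plus $p(1,\dots,1)$. By Lemma~\ref{lem:layers}, $F$ is a network of width $d+1$.

Both the actual and the ideal rounds preserve $z$. The map $\Pi$ does not increase errors in $t$, and it increases the error in $y$ by at most $C$ times the error in $t$. After $j$ rounds these errors are therefore $O(j\eta)$ and $O(j^2\eta)$. There are $O(m^52^m)$ rounds, so both errors are always
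\[
O(m^{10}4^m\eta)=O(2^{-ms}).
\]
In particular, the state stays in the range covered by Proposition~\ref{prop:round}. With \eqref{eq:Phi}, this proves the error bound.

By the count of steps and \eqref{eq:weight}, the number of projections is at most
\[
C2^m+C\sum_{\ell=0}^m(\ell+1)^52^\ell(\Lambda_\ell+\poly)
\le m^C2^m+C2^{md/2}\sum_{\ell=0}^m(\ell+1)^72^{-\ell(d/2-1)}.
\]
For $d\ge3$ the last sum is bounded and $m^C2^m=O(2^{md/2})$. For $d=2$ the sum is $O(m^8)$.
\end{proof}

Taking the largest $m$ allowed by the depth gives the upper bounds in Theorem~\ref{thm:main}(i) and (ii). For bounded $N$ we take $F=0$.

\section{Lower Bounds}\label{sec:lower}

\subsection{Any Fixed Width}\label{sec:vc}

We recall the standard argument \cite{Y17}. For fixed $W$, the signs of the functions in $\mathcal N_{W,N}$ form a class of VC dimension at most $C_WN^2$ \cite{GJ}. Using disjoint bumps, we find functions in $\Hs$ that take arbitrarily prescribed values $\pm cM^{-s}$ at $M^d$ grid points. If $E_W(N)<cM^{-s}$, the networks shatter these points, so $M^d\le C_WN^2$. Hence $E_W(N)\ge c_WN^{-2s/d}$. This completes the proof of Theorem~\ref{thm:main}(i) and (ii).

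\subsection{Width Two}

Let $d=1$ and $F\in\mathcal N_{2,N}$. After an arbitrarily small perturbation, all weight matrices have full rank. Each layer then consists of two projections and an invertible affine map. Collecting the affine maps gives
\[
F(x)=L\circ\pi_n\circ\dots\circ\pi_1(x,0),\qquad n=2N,
\]
where $\pi_j$ projects $\R^2$ onto $\{\lambda_j\le0\}$ along $v_j$. We assume $F(0)<F(1)$. Although $F$ may have exponentially many linear pieces, it has a simple right inverse.

\paragraph{Construction.} Let $\Gamma_0$ be the segment from $(0,0)$ to $(1,0)$. An \emph{excursion} of the polygonal path $\Gamma_{j-1}$ is the closure of a maximal subpath on which $\lambda_j>0$. Obtain $\Gamma_j$ by replacing each excursion by the chord joining the $\pi_j$-images of its endpoints, omitting chords of length zero. We parametrize the edges of each path by consecutive unit intervals.

Define a map $\iota_j$ from the parameter interval of $\Gamma_j$ to that of $\Gamma_{j-1}$. An unchanged point is sent to itself. A point on a chord is sent to the first point of the excursion that projects to it. At a junction we take the earliest choice. By the intermediate value theorem, $\iota_j$ is well defined and increasing, and $\pi_j\circ\Gamma_{j-1}\circ\iota_j=\Gamma_j$.

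Finally, let $\iota_{n+1}(y)$ be the first parameter at which $L\circ\Gamma_n$ equals $y$. Then
\[
\iota=\iota_1\circ\dots\circ\iota_{n+1}:[F(0),F(1)]\to[0,1]\qquad\text{satisfies}\qquad F\circ\iota=\id.
\]

\begin{lem}[Number of Pieces]\label{lem:pieces}
Every composition $\iota_i\circ\dots\circ\iota_j$ is piecewise affine, possibly with jumps, and has $O(n^2)$ pieces.
\end{lem}

\begin{proof}
Replacing a subpath by the segment between its endpoints does not increase the number of sign changes of any affine function along the path. An excursion at either end of the path adds at most one. So every affine function changes sign at most $2j+1$ times along $\Gamma_j$. Applying this to $\lambda_{j+1}-\epsilon$ for small $\epsilon>0$ shows that each stage has $O(n)$ excursions.

Take any partition of $\Gamma_{j-1}$ that refines its edges, and add the endpoints of the excursions. The preimage under $\iota_j$ of each open part is an interval on which $\iota_j$ is affine. Each stage therefore adds only $O(n)$ pieces.
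\end{proof}

\begin{lem}[Number of Patterns]\label{lem:patterns}
Fix $M\ge2$ points $(x_i,y_i)$. As $F$ ranges over the networks above with all $y_i\in[F(0),F(1)]$, the signs of $\iota(y_i)-x_i$ form at most $\exp(Cn\log^2n+Cn\log M)$ patterns.
\end{lem}

\begin{proof}
Let $\theta\in\R^{O(n)}$ collect the coefficients of the $\lambda_j$, the $v_j$ and $L$. We use the fact that $k$ polynomials of degree at most $D$ in $\nu$ variables have at most $(CkD)^\nu$ sign patterns, zeros included \cite{Warren,GJ}. Say that a piecewise affine map has a \emph{fixed formula} on a set of parameters if its breakpoints, its values there, and its affine coefficients are fixed rational functions of $\theta$.

First split the parameters into at most $9^n$ sets, according to the signs of the $\lambda_j$ along the orbits of $(0,0)$ and $(1,0)$. On each set these orbits are polynomials of degree $O(n)$. Every edge of every $\Gamma_j$ lies on the initial line or on a line $\{\lambda_i=0\}$. Every vertex is therefore an orbit point or the intersection of two such lines. This gives $O(n^2)$ candidate vertices $P$, with rational coordinates.

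Split further according to the signs of the denominators, of the numbers $\lambda_j(P)$ and $L(P)-L(P')$, and of the coordinates of
\[
P+\lambda_j(P)v_j-P'-\lambda_j(P')v_j.
\]
These signs determine all excursions and the order of the projected vertices. We obtain $\exp(O(n\log n))$ sets, on each of which every $\iota_j$ has a fixed formula of degree $O(n)$.

Now compose the $\iota_j$ in adjacent pairs, and repeat this $O(\log n)$ times. The formula of a composition is determined by comparing the breakpoints of the outer map with the values and one-sided limits of the inner map at its own breakpoints. By Lemma~\ref{lem:pieces}, each repetition needs $n^{O(1)}$ comparisons. It multiplies degrees by at most a constant, so all degrees remain $n^{O(1)}$. Each repetition therefore multiplies the number of sets by $\exp(O(n\log n))$.

We end with $\exp(O(n\log^2n))$ sets on which $\iota$ has a fixed formula. On each of them, the required pattern is determined by $Mn^{O(1)}$ further signs.
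\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
If $\|f-F\|\le\varepsilon$, then
\begin{align}\label{eq:inverse}
|f(\iota(y))-y|\le\varepsilon\qquad\text{for }y\in[F(0),F(1)].
\end{align}
First take $f(x)=(x+x^2)/3\in\Hs$ and $\varepsilon$ small. By Lemma~\ref{lem:pieces}, $\iota$ is affine on an interval $J$ of length at least $cn^{-2}$. By \eqref{eq:inverse}, $|\iota(J)|\ge|J|-2\varepsilon$. The quadratic $f\circ\iota-\id$ has supremum norm at least $|\iota(J)|^2/24$ on $J$. Hence $\varepsilon\ge cn^{-4}$.

Next let $x_i=i/(M+1)$ and $y_i=x_i/2$ for $1\le i\le M$. Since $s\ge1$, adding disjoint bumps to $x/2$ gives increasing functions $f\in\Hs$ with $f(0)=0$, $f(1)=\frac12$ and $f(x_i)=y_i\pm cM^{-s}$, for any choice of signs. If $\varepsilon<cM^{-s}$, then \eqref{eq:inverse} shows that $\iota(y_i)-x_i$ has the opposite sign. Thus $E_2(N)<cM^{-s}$ implies that all $2^M$ patterns occur. By Lemma~\ref{lem:patterns}, this requires $M\le Cn\log^2n$.
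\end{proof}

\section{Conclusions}\label{sec:conclusions}

In dimension three and higher, the narrowest universal ReLU networks already attain the optimal uniform rate, for every order of smoothness. The absence of spare neurons is overcome by computing with reversible deformations, and by routing the sweep along coarse grid lines so that few steps need the full description of the target. In dimension one the minimal width loses a power of the depth.

In dimension two, the power of $2^{-\ell}$ that makes our series converge disappears. We do not know whether a logarithmic loss is necessary there. We have also made no attempt to control the size of the weights or the dependence of the constants on $d$, and the results concern approximation capacity only, not training.

\appendix
\section{Proofs of Section~\ref{sec:computing}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:hat}]
Let $\mu_i=\max(0,z_1,\dots,z_i)=\mu_{i-1}+(z_i-\mu_{i-1})_+$. We claim that adding a multiple of $\mu_i$ to a coordinate other than $z_1,\dots,z_i$ has bounded cost. By induction, we can add the multiple of $\mu_{i-1}$, subtract $\mu_{i-1}$ from $z_i$, add the multiple of the positive part of the new $z_i$, and restore $z_i$.

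For $e\in\{0,1\}^{d-1}$, put $u_e=\max_i(e_i-z_i)$. Inclusion and exclusion give
\[
\chi(z)=\sum_e(-1)^{|e|}\big|\{\theta\in[0,1):\theta\ge u_e\}\big|=\sum_e(-1)^{|e|}\big(1-(u_e)_++(u_e-1)_+\big).
\]
Each nonconstant term is $\mu_{d-1}$ composed with an invertible affine map.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:periodic}]
It suffices to show that doubling by one reflection adds $O(1)$ to the cost. Let $\Gamma$ be the map built so far, and let $x$ be the coordinate to be reflected. Let $y$ be any other coordinate in case (a), and $y=t$ in case (b). After a translation, the mirror is $x=h/2$ and $\Gamma$ is supported in $\{x\le-2h\}$, for some small $h>0$.

We fold a long segment $[-A,A]\times\{0\}$ of the $(x,y)$-plane into a U-shape. For $0<\mu<h/A$, apply the two bends
\[
(x,y)\mapsto(x,y)+(x+y)_+(-1,1),\qquad (x,y)\mapsto(x,y)-(y-h-\mu x)_+(1,1).
\]
They send $(x,0)$ to $(x,0)$, $(0,x)$ or $(h-x,h)$, according as $x\le0$, $0\le x\le h$ or $x\ge h$. Near $[2h,A]\times\{0\}$, their composition is $(h-x-(3+\mu)y,\ h-\mu y)$.

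Next apply an increasing map of the second coordinate that is the identity near $0$, fixes $h$, and has slope $1/\mu$ near $h$. Then add to the first coordinate a function of the second that vanishes near $0$ and at $h$, has slope $-(3+\mu)$ near $h$, and is bounded by $h/2$. The resulting homeomorphism $J$ has cost $O(1)$, and it has three properties.
\begin{itemize}
\item It is the identity near $[-A,-h]\times\{0\}$.
\item It equals $\rho(x,y)=(h-x,h-y)$ near $[2h,A]\times\{0\}$.
\item It maps a neighbourhood of $[-h,2h]\times\{0\}$ into $\{x>-2h\}$.
\end{itemize}

Given a compact set, choose $A$ large and rescale $y$ so that the set, and all displacements in $y$ caused by $\Gamma$, fit in a thin strip where these properties hold. There $J^{-1}\Gamma J$ equals $\Gamma$ on the left part, the identity on the middle part, and $\rho\Gamma\rho$ on the right part. This is the doubled map. In case (a) the reflected copies are translates, because $\alpha$ is odd. In case (b) conjugation by $\rho$ gives the odd reflection.
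\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
By a linear change of variables, take $x=\sum_ie_i2^{n(i-1)}$ as one coordinate, and let $y$ be another. An \emph{instruction} divides the line into finitely many intervals and applies an increasing affine map to $x$ on each. It need not be continuous or injective. Its size is the number of intervals.

\emph{Computing $\beta$ by instructions.} Let the register $x$ hold an integer with a fixed number $\poly$ of binary digits. A cyclic shift of the digits is an instruction of size two. Replacing the three leading digits by any function of them is an instruction of size eight. With these we can permute digits, evaluate gates and erase digits. Instructions of total size $\poly$ therefore replace $x$ by the address.

Let $M=\lceil\sqrt S\rceil$, pad the table with zeros, and write the address as $aM+i$ with $0\le a,i<M$. Put
\[
\theta_a=\sum_{j<M}\mathrm{Tab}(aM+j)2^{-j-1}.
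\]
Two instructions of size $M$ perform $aM+i\mapsto i+\theta_a\mapsto2^i\theta_a$. For $l=M-1,\dots,0$, subtract $2^l$ if $x\ge2^l$. This leaves the fractional part of $2^i\theta_a$, which is at least $\frac12$ exactly when $\beta=1$. The total size is $O(\sqrt S)+\poly$.

\emph{Realizing instructions by bends.} Suppose that a function $\beta$ on a finite set $E\subset\R$ is computed by instructions of total size $k$, followed by a threshold. We claim that, for all $h,R>0$, some composition of $O(k+1)$ bends and invertible affine maps equals
\[
(x,y)\mapsto(x,y+h\beta(e))\qquad\text{near }\{e\}\times[-R,R],\quad e\in E.
\]
If there are no instructions, add to $y$ a continuous step function of $x$ that is locally constant near $E$.

Otherwise let the first instruction have the branches $P_1,\dots,P_j$, and put $H=4(R+h+1)$. Add to $y$ a function of $x$, with $O(j)$ breakpoints, that equals $iH$ near the points of $E$ in the $i$th interval. The segments $\{e\}\times[-R-h,R+h]$ belonging to different branches now lie in separated horizontal bands. Using \eqref{eq:scale} and a shear, we can apply any increasing affine map to $x$ on all bands above a given gap, at bounded cost, while fixing the bands below it.

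With $O(j)$ bends we thus obtain a homeomorphism $G$ that equals $(P_i(x),y+iH)$ near the segments of branch $i$. By induction, the claim holds for the remaining instructions, the image of $E$, and a larger $R$. Let $\gamma'$ be the corresponding map. Then $G^{-1}\circ\gamma'\circ G$ has the required property.
\end{proof}

\end{document}
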